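# SHARP OPTIMALITY CONDITIONS VIA LOWER ORDER EXACT PENALTY FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask for which orders $p\in[0,1]$ the exactness of an $l_p$ penalty function forces the KKT optimality condition for a smooth constraint system $G(x)\in K$ with $K$ closed. For each class $\mathcal C^{1,\alpha}$ of objective functions we describe these orders exactly. For nonlinear programs they include the optimality indication set of Meng and Yang, and for $\mathcal C^{1,1}$ objectives they can exceed it by the whole interval $[0,1/2]$. For a nonlinear semidefinite program with $n$ variables, $\mathcal C^{1,1}$ data and a constraint matrix of nullity $m\ge1$ at the reference point, exactness for some $p>1-2^{-\min\{m,n\}}$ implies the KKT condition without any constraint qualification. This bound is best possible for all $m$ and $n$. Sharp bounds are also found for products of polyhedral, Lorentz and semidefinite cones and data with Hölder continuous derivatives. For such data, a bound smaller than one exists for every closed semialgebraic $K$, but not for the exponential cone.

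**Key words.** KKT optimality condition, exact penalty function, nonlinear programming problem, semidefinite programming, facial reduction, Mordukhovich stationarity

**AMS subject classifications.** 90C30, 90C22, 90C33, 90C46

## 1. Introduction

The subject of this paper is the constrained optimization problem

$$
(P)\qquad \min\ f(x)\quad\text{s.t.}\quad G(x)\in K,
$$

where $f:\mathbb R^n\to\mathbb R$ and $G:\mathbb R^n\to\mathbb R^s$ are continuously differentiable and $K\subset\mathbb R^s$ is closed. By the KKT optimality condition at a feasible point $\bar x$ we mean the existence of a multiplier $\lambda$ with

$$
\nabla f(\bar x)+\nabla G(\bar x)^T\lambda=0,\qquad \lambda\in N_K(G(\bar x)),
$$

where $N_K$ is the limiting normal cone. For convex $K$ this is the usual condition, and for complementarity sets it is Mordukhovich stationarity. We call $(P)$ a *nonlinear program* when $K$ is the product of a nonpositive orthant and $\{0\}$.

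For $0\le p\le1$, the $l_p$ penalty function of $(P)$ is

$$
\mathcal F_p(x):=f(x)+\mu S^p(x),\qquad S(x):=\operatorname{dist}(G(x),K),
$$

with $0^0=0$. It is *exact* at $\bar x$ if $\bar x$ minimizes it locally for some $\mu>0$. This property does not depend on the norm defining the distance, and it becomes weaker as $p$ decreases.

For nonlinear programs, exactness of $\mathcal F_1$ implies the KKT condition; see [2]. Exactness of $\mathcal F_0$ is merely local optimality, and it implies the KKT condition for all $\mathcal C^1$ objectives precisely under the Guignard constraint qualification [4]. Yang and Z. Q. Meng [14] showed that any $p>1/2$ suffices for $\mathcal C^{1,1}$ constraints. K. W. Meng and Yang [8, Theorem 2.5] unified these sufficient conditions: the KKT condition holds if $\mathcal F_p$ is exact for some $p$ in

$$
\Pi(S,\bar x):=\{p\in[0,1]\mid \operatorname{Ker}DS^p(\bar x)^*\subset \operatorname{Ker}DS^1(\bar x)^*\}.
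$$

In [9], the work closest to ours, they used the regular subdifferential to characterize the penalty terms whose exactness implies the KKT condition for every $\mathcal C^1$ objective. Semi-infinite programs were treated in [13] under sign conditions on second-order derivatives.

A criterion that serves all $\mathcal C^1$ objectives has two limitations. It can reject orders that are valid for all $\mathcal C^{1,1}$ objectives. Moreover, if $K$ is convex and $\nabla G(\bar x)^TN_K(G(\bar x))$ is not closed, as can happen in degenerate conic programs, it must reject every $p<1$ (Proposition 2.5). We address both limitations.

In section 2 we define an indication set $\Pi_\alpha(S,\bar x)$ that is necessary and sufficient for $\mathcal C^{1,\alpha}$ objectives. The main result, Theorem 2.4, contains [8, Theorem 2.5] and the characterization of $l_p$ penalty terms in [9]. Its new ingredient is quantitative. Exactness yields approximate multipliers whose residual decays as a power of their norm, and a sufficiently fast decay forces an exact multiplier.

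In section 3 we compute the best order for conic programs. For semidefinite programs with $\mathcal C^{1,1}$ data and nullity $m\ge1$, the condition is

$$
p>1-2^{-\min\{m,n\}},
$$

and the bound $1/2$ of [14] is the case $m=1$. Section 4 treats semialgebraic sets $K$, including conic complementarity constraints. There the bound is smaller than one but is not computed explicitly.

The following notation is used. Norms are Euclidean (Frobenius for matrices), $e_i$ are the coordinate vectors, $C^*$ is the polar cone of a set $C$, and $T_K$ is the contingent cone; see [11]. For $0<\alpha\le1$, a map is $\mathcal C^{1,\alpha}$ if its derivative is Hölder continuous with exponent $\alpha$ near $\bar x$, and $\mathcal C^{1,0}:=\mathcal C^1$. For a nonnegative function $\psi$, $\operatorname{Ker}\psi$ is its zero set. The subderivative of $S^p$ at a feasible point is

$$
\mathrm dS^p(\bar x)(u):=\liminf_{t\to0+,\ u'\to u}\frac{S^p(\bar x+tu')}{t}.
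$$

Since $S^p\ge0$, its zero set is the kernel $\operatorname{Ker}DS^p(\bar x)$ of the contingent derivative used in [8].

## 2. Constrained optimization problems

Fix a feasible point $\bar x$ and put

$$
\bar y:=G(\bar x),\quad A:=\nabla G(\bar x),\quad T:=T_K(\bar y),\quad N:=N_K(\bar y),
$$

$$
M:=A^TN,\qquad \sigma(u):=\operatorname{dist}(Au,T).
$$

The KKT condition then reads $-\nabla f(\bar x)\in M$. For $p,\alpha\in[0,1]$ define

$$
w_{p,\alpha}(u):=\begin{cases}S^p(\bar x+u)+\|u\|^{1+\alpha}&\text{if }\alpha>0,\\ \min\{\mathrm dS^p(\bar x)(u),\|u\|\}&\text{if }\alpha=0,\end{cases}
$$

$$
\psi_{p,\alpha}(u):=\inf\Big\{\sum_i\rho_iw_{p,\alpha}(u_i)\ \Big|\ u=\sum_i\rho_iu_i,\ \rho_i\ge0\Big\},
$$

where the sums are finite, and

$$
E_{p,\alpha}:=\{v\in\mathbb R^n\mid \exists\mu>0:\ \langle v,u\rangle\le\mu w_{p,\alpha}(u)\ \ \forall u\in\mathbb R^n\}.
$$

Unlike the contingent derivative, $\psi_{p,\alpha}$ allows several displacements to cancel before a limit is taken. The inequality defining $E_{p,\alpha}$ is modeled on those for regular and proximal subgradients [11, Chapter 8].

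**LEMMA 2.1.** *Let $p,\alpha\in[0,1]$.*

(i) *The function $\psi_{p,\alpha}$ is sublinear, $0\le\psi_{p,\alpha}\le w_{p,\alpha}$, and these two functions have the same linear minorants. Moreover, $\operatorname{Ker}\psi_{p,\alpha}=E_{p,\alpha}^*$ and $(\operatorname{Ker}\psi_{p,\alpha})^*=\operatorname{cl}E_{p,\alpha}$.*

(ii) *A vector $v$ belongs to $E_{p,\alpha}$ if and only if $v=-\nabla f(\bar x)$ for some $f\in\mathcal C^{1,\alpha}$ for which $\mathcal F_p$ is exact at $\bar x$. For $\alpha=1$, such an $f$ can be chosen quadratic.*

(iii) *If $p\le p'\le1$ and $\alpha\le\alpha'\le1$, then $E_{p',\alpha'}\subset E_{p,\alpha}$. Also, $\operatorname{Ker}DS^p(\bar x)\subset\operatorname{Ker}\psi_{p,\alpha}$.*

*Proof.* (i) The first sentence is immediate from the definition. A finite sublinear function is the maximum of its linear minorants, and here these generate the convex cone $E_{p,\alpha}$. Hence $\operatorname{Ker}\psi_{p,\alpha}=E_{p,\alpha}^*$, and the bipolar theorem gives the last equality.

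(ii) Let $\mathcal F_p$ be exact and $v=-\nabla f(\bar x)$. If $\alpha>0$, there are $c,\delta>0$ with

$$
\langle v,u\rangle\le\mu S^p(\bar x+u)+c\|u\|^{1+\alpha}\qquad\text{for }\|u\|\le\delta.
$$

For $\|u\|>\delta$ we have $\langle v,u\rangle\le\|v\|\delta^{-\alpha}\|u\|^{1+\alpha}$. If $\alpha=0$, difference quotients give $\langle v,u\rangle\le\mu\,\mathrm dS^p(\bar x)(u)$, and also $\langle v,u\rangle\le\|v\|\|u\|$. In both cases $v\in E_{p,\alpha}$.

Conversely, let $\langle v,\cdot\rangle\le\mu w_{p,\alpha}$. If $\alpha>0$, take $f(\bar x+u)=-\langle v,u\rangle+\mu\|u\|^{1+\alpha}$. If $\alpha=0$, we argue as in [9]. By [11, Exercise 8.4], $v/\mu$ is a regular subgradient of $S^p$ at $\bar x$. By [11, Proposition 8.5] and a cutoff, there is a $\mathcal C^1$ function $h$ with $h\le S^p$ near $\bar x$, $h(\bar x)=0$ and $\nabla h(\bar x)=v/\mu$. Take $f=-\mu h$.

(iii) The first inclusion follows from (ii), since $S^{p'}\le S^p$ near $\bar x$. If $u\in\operatorname{Ker}DS^p(\bar x)$, then $w_{p,0}(u)=0$, so $u\in E_{p,0}^*\subset E_{p,\alpha}^*$. $\square$

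We define the *optimality indication set of order $\alpha$* by

$$
\Pi_\alpha(S,\bar x):=\{p\in[0,1]\mid E_{p,\alpha}\subset M\}.
$$

It depends only on the constraints and on $\alpha$. By Lemma 2.1(iii), it grows with $\alpha$, and it contains $[p,1]$ whenever it contains $p$.

A polar cone is closed, so polarity alone cannot distinguish $M$ from its closure. For $R>0$ we therefore introduce

$$
r_v(R):=\min\{\|v-A^T\lambda\|\mid\lambda\in N,\ \|\lambda\|\le R\},\qquad
\omega_{p,\alpha}(R):=\max_{\|u\|\le1}\{\psi_{p,\alpha}(u)-R\sigma(u)\}.
$$

We call $\kappa\ge0$ a *gap exponent* if, for every $v\in\mathbb R^n$,

$$
r_v(R)=o(R^{-\kappa})\ \text{ as }R\to\infty\quad\Longrightarrow\quad v\in M.
$$

Thus $0$ is a gap exponent exactly when $M$ is closed, and any number above a gap exponent is again one.

**LEMMA 2.2.** *For each $v\in E_{p,\alpha}$ there is $\mu>0$ such that $r_v(\mu R)\le\mu\,\omega_{p,\alpha}(R)$ for all $R>0$.*

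*Proof.* Choose $\mu$ with $\langle v,\cdot\rangle\le\mu\psi_{p,\alpha}$. By positive homogeneity, $u=0$ minimizes the Lipschitz function

$$
u\mapsto-\langle v,u\rangle+\mu R\operatorname{dist}(Au,T)+\mu\,\omega_{p,\alpha}(R)\|u\|.
$$

Let $\mathbb B$ denote a closed unit ball. The limiting subdifferential of $\operatorname{dist}(\cdot,T)$ at $0$ is $N_T(0)\cap\mathbb B$, and $N_T(0)\subset N$; see [11, Example 8.53 and Proposition 6.27]. Fermat's rule and the chain and sum rules [11, 10.1, 10.6 and 10.9] give

$$
v\in\mu R\,A^T(N\cap\mathbb B)+\mu\,\omega_{p,\alpha}(R)\,\mathbb B.\qquad\square
$$

To estimate $\omega_{p,\alpha}$ we use, for $0<\beta\le1$, the condition that for some $c\ge1$

$$
(H_\beta)\qquad S(\bar x+u)\le c\big(\sigma(u)+\|u\|^{1+\beta}\big)\quad\text{for all small }u.
$$

This is a smoothness requirement and involves no constraint qualification. It holds whenever $G\in\mathcal C^{1,\beta}$ and

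$$
\operatorname{dist}(\bar y+y,K)=O(\|y\|^{1+\beta})\qquad\text{as }y\to0,\ y\in T. \tag{1}
$$

Indeed, a point $y\in T$ nearest to $Au$ satisfies $\|y\|\le2\|Au\|$ and

$$
S(\bar x+u)\le\|G(\bar x+u)-\bar y-Au\|+\sigma(u)+\operatorname{dist}(\bar y+y,K).
$$

The next proposition gives the decay rate that exactness enforces, and shows that no further information about $\nabla f(\bar x)$ is available in general.

**PROPOSITION 2.3.** *Let $\alpha,\beta\in(0,1]$ and $1/(1+\beta)\le p<1$. Put*

$$
a:=\min\{\alpha,\ p(1+\beta)-1\},\qquad \varrho(p):=\frac{a}{1+a}\cdot\frac{p}{1-p}.
$$

(i) *Under $(H_\beta)$, we have $\omega_{p,\alpha}(R)=O(R^{-\varrho(p)})$ as $R\to\infty$.*

(ii) *Let $K$ be a closed convex cone, and let a matrix $A$ and a unit vector $\lambda_0\in K^*$ satisfy $A^T\lambda_0=0$. For $G(x)=Ax+\|x\|^{1+\beta}\lambda_0$ and $\bar x=0$,*

$$
E_{p,\alpha}=\{v\mid r_v(R)=O(R^{-\varrho(p)})\text{ as }R\to\infty\}.
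$$

*Proof.* (i) For all sufficiently small $t>0$ and all $\|u\|\le1$, condition $(H_\beta)$ gives

$$
t\,\psi_{p,\alpha}(u)\le w_{p,\alpha}(tu)\le c\,(t\sigma(u))^p+2c\,t^{1+a}.
$$

The inequality $z^p\le\eta^{p-1}z+\eta^p$ holds for $z\ge0$ and $\eta>0$. Taking $z=t\sigma(u)$ and $\eta=t^{(1+a)/p}$, we obtain

$$
\psi_{p,\alpha}(u)\le R\sigma(u)+3c\,t^a,\qquad R:=c\,t^{-(1+a)(1-p)/p}.
$$

Every large $R$ arises in this way, and $t^a=(R/c)^{-\varrho(p)}$.

(ii) Here $T=K$, $N=K^*$ and $|S(x)-\sigma(x)|\le\|x\|^{1+\beta}$. Hence $(H_\beta)$ holds, and the inclusion "$\subset$" follows from (i) and Lemma 2.2.

For the converse, recall that $\langle\lambda,y\rangle\le\|\lambda\|\operatorname{dist}(y,K)$ for $\lambda\in K^*$. Thus

$$
S(x)\ge\langle\lambda_0,G(x)\rangle=\|x\|^{1+\beta},\qquad\text{and so}\qquad\sigma(x)\le2S(x).
$$

Fix $x\ne0$ and write $w=w_{p,\alpha}(x)$. These inequalities imply $\sigma(x)\le2w^{1/p}$ and $\|x\|^{1+a}\le w$.

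Let $r_v(R)=O(R^{-\varrho(p)})$. Since $r_v\le\|v\|$, there is $c'$ with $r_v(R)\le c'R^{-\varrho(p)}$ for all $R>0$. Choosing $R=w^{-(1-p)/p}$, we get

$$
\langle v,x\rangle\le R\sigma(x)+r_v(R)\|x\|\le2w+c'w^{a/(1+a)}w^{1/(1+a)}=(2+c')w.
$$

Therefore $v\in E_{p,\alpha}$. $\square$

For $\alpha,\beta\in(0,1]$ and $\kappa\ge0$, define $p^*=p^*(\alpha,\beta,\kappa)\in[1/(1+\beta),1)$ by

$$
\frac1{1-p^*}=1+\kappa+\max\Big\{\frac\kappa\alpha,\ \frac{1+\kappa}\beta\Big\}. \tag{2}
$$

**THEOREM 2.4.** *Let $p,\alpha\in[0,1]$.*

(i) *If $p\in\Pi_\alpha(S,\bar x)$, $f\in\mathcal C^{1,\alpha}$ and $\mathcal F_p$ is exact at $\bar x$, then the KKT condition holds at $\bar x$. If $p\notin\Pi_\alpha(S,\bar x)$, there is $f\in\mathcal C^{1,\alpha}$ for which $\mathcal F_p$ is exact at $\bar x$ and the KKT condition fails.*

(ii) *If $M$ is closed, then $p\in\Pi_\alpha(S,\bar x)$ if and only if $(\operatorname{Ker}\psi_{p,\alpha})^*\subset M$.*

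(iii) *If $\kappa$ is a gap exponent and $\omega_{p,\alpha}(R)=o(R^{-\kappa})$ as $R\to\infty$, then $p\in\Pi_\alpha(S,\bar x)$.*

(iv) *If $\kappa$ is a gap exponent, $\alpha>0$ and $(H_\beta)$ holds, then $(p^*(\alpha,\beta,\kappa),1]\subset\Pi_\alpha(S,\bar x)$.*

*Proof.* Statements (i) and (ii) follow from Lemma 2.1(ii) and Lemma 2.1(i), respectively. Under the hypotheses of (iii), Lemma 2.2 gives $r_v(R)=o(R^{-\kappa})$ for every $v\in E_{p,\alpha}$. Hence $E_{p,\alpha}\subset M$.

For (iv), write $\tau=1/(1-p)$. Then

$$
\varrho(p)=\min\Big\{\frac\alpha{1+\alpha}(\tau-1),\ \frac\beta{1+\beta}\tau-1\Big\}.
$$

So $\varrho$ is strictly increasing, and (2) says that

$$
\varrho(p^*)=\kappa. \tag{3}
$$

For $p^*<p<1$, Proposition 2.3(i) shows that (iii) applies. The order $p=1$ then follows by monotonicity. $\square$

We next compare the new sets with the earlier criteria.

**PROPOSITION 2.5.**

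(i) *If $p\in\Pi_0(S,\bar x)$ and $p<p'\le1$, then $\operatorname{Ker}DS^{p'}(\bar x)^*\subset M$.*

(ii) *For a nonlinear program, $\Pi(S,\bar x)\subset\Pi_0(S,\bar x)\subset\operatorname{cl}\Pi(S,\bar x)$.*

(iii) *If $K$ is convex and $M$ is not closed, then $\Pi_0(S,\bar x)$ contains no $p<1$.*

*Proof.* (i) Let $v\in\operatorname{Ker}DS^{p'}(\bar x)^*$. If $u\in\operatorname{Ker}DS^{p'}(\bar x)$, then $\langle v,u\rangle\le0$. Otherwise there is $c>0$ such that $S^{p'}(\bar x+tu')\ge ct$ for small $t>0$ and $u'$ near $u$. Since $p<p'$, it follows that $\mathrm dS^p(\bar x)(u)=\infty$ and $w_{p,0}(u)=\|u\|$. In both cases $\langle v,u\rangle\le\|v\|w_{p,0}(u)$, so $v\in E_{p,0}\subset M$.

(ii) By [8, Lemma 2.1(iii)], $\operatorname{Ker}DS^1(\bar x)$ is the linearized cone, whose polar is $M$ by Farkas' lemma. The first inclusion follows from Lemma 2.1(iii) and Theorem 2.4(ii). The second follows from (i) and $1\in\Pi(S,\bar x)$.

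(iii) Every $u\in\operatorname{Ker}DS^1(\bar x)$ satisfies $Au\in T$. As $N=T^*$, we have $\operatorname{cl}M\subset\operatorname{Ker}DS^1(\bar x)^*$. If some $p<1$ belonged to $\Pi_0(S,\bar x)$, then (i) would give $\operatorname{cl}M\subset M$. $\square$

*Remark* 2.1. By Proposition 2.5(ii), Theorem 2.4 contains [8, Theorem 2.5]. For nonlinear programs and $\alpha=0$, Theorem 2.4(i) restates the characterization in [9], because $E_{p,0}$ is the cone generated by the regular subdifferential of $S^p$ at $\bar x$. That characterization can add at most one order to $\Pi(S,\bar x)$, and Example 2.1 shows that this happens for quadratic constraints. For $\alpha>0$ a whole interval can be gained over both earlier results, as Example 2.2 shows.

*Example* 2.1. Let $n=4$, $K=\{0\}$, $\bar x=0$ and

$$
G(x)=(x_1x_3-x_2^2,\ x_2x_4-x_1^2,\ x_3x_4).
$$

Then $M=\{0\}$. The function $S^{1/2}$ is continuous and positively homogeneous, so it equals its subderivative at $0$. At any feasible point $x_1^2x_2^2=x_1x_2x_3x_4=0$, and the first two equations then force $x_1=x_2=0$. Thus $\operatorname{Ker}DS^{1/2}(0)=\mathbb Re_3\cup\mathbb Re_4$, and $1/2\notin\Pi(S,0)$.

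For $t>0$ we have $S^{1/2}(t,\pm1,1/t,0)=t$. Since $\psi_{1/2,0}(-e_3)=0$, sublinearity gives $\psi_{1/2,0}(t,\pm1,0,0)\le t$. Letting $t\to0$ shows that $\pm e_2\in\operatorname{Ker}\psi_{1/2,0}$. The points $(\pm1,t,0,1/t)$ give the same for $\pm e_1$. Hence $\operatorname{Ker}\psi_{1/2,0}=\mathbb R^4$. By Proposition 2.5 and monotonicity in $p$,

$$
\Pi(S,0)=(1/2,1],\qquad\Pi_0(S,0)=[1/2,1].
$$

*Example* 2.2. Let $n=3$, $K=\{0\}$, $\bar x=0$ and $G(x)=x_3^2-\varphi(x_1,x_2)$, where $\varphi$ is a cubic form with $\varphi(1,0)=1$. Again $M=\{0\}$. We have $\operatorname{Ker}DS^p(0)=\mathbb R^3$ for $p>1/2$. Also $\mathrm dS^{1/2}(0)(u)=|u_3|$, so $e_3\in E_{1/2,0}$. Consequently,

$$
\Pi(S,0)=\Pi_0(S,0)=(1/2,1].
$$

Let $\alpha>1/2$, and suppose that the plane $Z=\{x_3=0\}$ lies in $\operatorname{Ker}\psi_{p,\alpha}$. The points $te_1\pm t^{3/2}e_3$, $t>0$, are feasible. (Curves of this kind also underlie the second-order conditions of [10].) Therefore

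$$
t^{3/2}\psi_{p,\alpha}(\pm e_3)\le w_{p,\alpha}(te_1\pm t^{3/2}e_3)+t\,\psi_{p,\alpha}(-e_1)=O(t^{1+\alpha}).
$$

It follows that $\operatorname{Ker}\psi_{p,\alpha}=\mathbb R^3$ and $p\in\Pi_\alpha(S,0)$. We apply this in two cases.

*Case* 1. $\varphi=x_1^3$. Then $Z\subset\operatorname{Ker}DS^p(0)$ for $p>1/3$. On the other hand $-x_1\le S^{1/3}(x)$, so $-e_1\in E_{1/3,\alpha}$. Hence $\Pi_\alpha(S,0)=(1/3,1]$.

*Case* 2. $\varphi=x_1^3-3x_1x_2^2$. This form equals $1$ at the unit vectors $b\in\mathbb R^2$ with polar angles $0$ and $\pm2\pi/3$. The feasible curves $(tb,t^{3/2})$ show that $(b,0)\in\operatorname{Ker}DS^0(0)$, and these three vectors positively span $Z$. Hence $\Pi_\alpha(S,0)=[0,1]$.

## 3. Conic programs

In this section $K\neq\mathbb R^s$ is a finite product of cones of the following three types, to each of which we assign a number $\ell$:

- polyhedral convex cones, with $\ell=0$;
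- Lorentz cones $\{(y_0,y')\mid y_0\ge\|y'\|\}$ of dimension at least three, with $\ell=1$;
- cones $\mathbb S^m_+$ of positive semidefinite matrices of order $m\ge2$, with $\ell=m-1$.

A *block* is the image of such a cone under a linear isometry into a Euclidean space, and it keeps the same $\ell$. For a product of blocks, $\ell$ is the sum over the factors.

The proper faces of a Lorentz cone are polyhedral, and those of $\mathbb S^m_+$ are isometric to $\mathbb S^j_+$ with $j<m$. Both types of cones have their negatives as polars. Hence $N=K^*\cap\bar y^\perp$ is a product of blocks, and $\ell(N)\le\ell(K)$.

We need two lemmas. The first is a homogenized consequence of the error bound of Sturm [12] and its extension by Lourenço [7]. A direct proof by their method, which rests on facial reduction [1], is given in the appendix.

**LEMMA 3.1.** *Let $k=\min\{\ell(N),n-1\}$. For each $v\notin M$ there is $c>0$ such that $r_v(R)\ge cR^{1-2^k}$ for all $R\ge1$. In particular, $2^k-1$ is a gap exponent.*

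**LEMMA 3.2.** *If $G\in\mathcal C^{1,\beta}$ with $0<\beta\le1$, then $(H_\beta)$ holds.*

*Proof.* It suffices to check the standard estimate (1), with $\beta=1$, for each factor. The distance in (1) vanishes for small $y\in T$ if the factor is polyhedral, or if $\bar y$ is the origin or an interior point.

At any other point of a Lorentz cone, the function $\phi(y)=\|y'\|-y_0$ is $\mathcal C^2$ near $\bar y$. We have $\phi(\bar y)=0$ and $\langle\nabla\phi(\bar y),y\rangle\le0$ on $T$, and the distance to the cone is at most $\max\{\phi,0\}$. Taylor's formula gives (1).

For $\mathbb S^m_+$, choose orthonormal coordinates in which $\bar y=\operatorname{diag}(Y_0,0)$ with $Y_0\succeq2\delta I$ and $\delta>0$. The lower right block of any $Y\in T$ is positive semidefinite. If $\|Y\|\le\delta$ and $b=(b_1,b_2)$ is a unit vector, then

$$
b^T(\bar y+Y)b\ge\delta\|b_1\|^2-2\|Y\|\|b_1\|\ge-\|Y\|^2/\delta.
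$$

Thus $\operatorname{dist}(\bar y+Y,\mathbb S^m_+)\le\sqrt m\,\|Y\|^2/\delta$. $\square$

**THEOREM 3.3.** *Let $K$ be as above and $\alpha,\beta\in(0,1]$. Put $k=\min\{\ell(K),n-1\}$ and $\bar p=p^*(\alpha,\beta,2^k-1)$.*

(i) *If $f\in\mathcal C^{1,\alpha}$, $G\in\mathcal C^{1,\beta}$ and $\mathcal F_p$ is exact at $\bar x$ for some $p\in(\bar p,1]$, then the KKT condition holds at $\bar x$. In this statement $\ell(K)$ may be replaced by $\ell(N)$.*

(ii) *For the given $K$ and $n$, there are $f\in\mathcal C^{1,\alpha}$ and $G\in\mathcal C^{1,\beta}$ with $G(0)=0$ such that $\mathcal F_{\bar p}$ is exact at $0$ and the KKT condition fails there.*

*For $\alpha=\beta=1$ we have $\bar p=1-2^{-(k+1)}$, and $f$ and $G$ in* (ii) *can be taken quadratic.*

*Proof.* Statement (i) follows from Lemmas 3.1 and 3.2 and Theorem 2.4(i), (iv). The value of $\bar p$ for $\alpha=\beta=1$ is read from (2).

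For (ii) we construct a matrix $A$, a unit vector $\lambda_0\in K^*$ and a vector $v$ such that, with $N=K^*$,

$$
A^T\lambda_0=0,\qquad v\notin A^TK^*,\qquad r_v(R)=O(R^{1-2^k}). \tag{4}
$$

Given these, take $G$ from Proposition 2.3(ii). By (3), $v\in E_{\bar p,\alpha}\setminus M$, and Lemma 2.1(ii) supplies $f$. Both $f$ and $G$ are quadratic when $\alpha=\beta=1$.

If $k=0$, then (4) holds with $A=0$, $v=e_1$ and any unit vector $\lambda_0\in K^*$.

Let $k\ge1$. We adapt the chain of squares used in [12] to show that the error bound there is tight. Define $\ell(K)$ pairs $(\xi_j,\eta_j)$ of linear functions of $\lambda$ as follows.

- For a factor $\mathbb S^m_+$, write the corresponding component of $\lambda$ as $-\Lambda$ and take the pairs $(\Lambda_{ii},\Lambda_{im})$, $1\le i<m$.
- For a Lorentz factor, write the component as $-(z_0,z_1,z_2,\dots)$ and take the pair $((z_0-z_1)/2,\ z_2/2)$.

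These pairs have two properties.

(a) If $\lambda\in K^*$ and $\xi_j(\lambda)=0$, then $\eta_j(\lambda)=0$.

(b) There is a bounded family of nonzero vectors $\lambda(t)\in K^*$, $t\in[0,1]^{\ell(K)}$, with $\xi_j(\lambda(t))=t_j^2$ and $\eta_j(\lambda(t))=t_j$.

Property (a) follows from $\Lambda_{im}^2\le\Lambda_{ii}\Lambda_{mm}$ and $z_2^2\le(z_0-z_1)(z_0+z_1)$. For (b), in a semidefinite factor take $\Lambda=bb^T$, where $b$ lists the relevant $t_j$ followed by $1$. In a Lorentz factor take $z=(1+t_j^2,1-t_j^2,2t_j,0,\dots,0)$. In a polyhedral factor take $0$.

Now put $v=e_{k+1}$ and define $A$ by

$$
A^T\lambda=(\xi_1,\ \xi_2-\eta_1,\ \dots,\ \xi_k-\eta_{k-1},\ \eta_k,\ 0,\dots,0)\in\mathbb R^n.
$$

The vector $\lambda_0=\lambda(0)/\|\lambda(0)\|$ satisfies $A^T\lambda_0=0$. If $A^T\lambda=v$ with $\lambda\in K^*$, then (a) gives successively $\xi_1=\eta_1=\dots=\xi_k=\eta_k=0$, which contradicts $\eta_k=1$.

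Finally, for $R\ge1$ set $t_j=R^{-2^{k-j}}$ for $j\le k$ and $t_j=0$ otherwise. Then $t_k=1/R$ and $t_j^2=t_{j-1}$ for $2\le j\le k$, so

$$
A^T(R\lambda(t))=v+R^{1-2^k}e_1.
$$

Since $\|R\lambda(t)\|=O(R)$, this proves (4). $\square$

**COROLLARY 3.4.** *Let $\bar x\in\mathbb R^n$ be feasible for*

$$
\min\ f(x)\quad\text{s.t.}\quad g(x)\le0,\quad h(x)=0,\quad X(x)\succeq0,
$$

*where all data are $\mathcal C^{1,1}$, and let the symmetric matrix $X(\bar x)$ have nullity $m\ge1$. If $\mathcal F_p$ is exact at $\bar x$ for some $p\in(1-2^{-\min\{m,n\}},1]$, then the KKT condition holds at $\bar x$. For every $m,n\ge1$, the assertion is false for $p=1-2^{-\min\{m,n\}}$.*

*Proof.* Here $\ell(N)=m-1$, so Theorem 3.3(i) applies. For the last assertion, use Theorem 3.3(ii) with $K=\mathbb S^m_+$, which is the polyhedral cone $\mathbb R_+$ when $m=1$. $\square$

*Example* 3.1. Let $\bar x=0\in\mathbb R^3$, with the constraints

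$$
X(x)=\begin{pmatrix}x_1&x_2\\x_2&-x_1^2\end{pmatrix}\succeq0,\qquad x_3^5=0.
$$

The bound of Corollary 3.4 is $3/4$. The cone $M=\{-(\Lambda_{11},2\Lambda_{12},0)\mid\Lambda\succeq0\}$ is not closed, so by Proposition 2.5(iii) no order $p<1$ is valid for all $\mathcal C^1$ objectives. From $X(x)+S(x)I\succeq0$ we obtain, near $0$,

$$
x_1\ge-S,\qquad x_1^2\le S,\qquad x_2^2\le(x_1+S)S\le2S^{3/2}.
$$

For $f(x)=x_1-x_3^4$, the function $\mathcal F_{4/5}$ is therefore exact, and the points $(0,0,t)$ show that no higher order is. Corollary 3.4 yields the KKT condition although $\mathcal F_1$ is not exact.

For $f(x)=x_2$, the function $\mathcal F_{3/4}$ is exact. The KKT condition fails because $-e_2\notin M$.

## 4. Mathematical programs with semialgebraic and complementarity constraints

We now drop convexity and assume that $K$ is closed and semialgebraic. The functions $f$ and $G$ need not be semialgebraic. We use the following known result on uniform asymptotics [3, section 5].

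**LEMMA 4.1.** *Let $Z$ be a semialgebraic set and $\phi:Z\times(0,\infty)\to\mathbb R$ a semialgebraic function. There is a finite set $\Gamma\subset\mathbb Q$ with the following property. For each $z\in Z$, either $\phi(z,t)=0$ for all small $t>0$, or $\phi(z,t)/t^\gamma$ has a finite nonzero limit as $t\to0+$ for some $\gamma\in\Gamma$.*

**THEOREM 4.2.** *For every closed semialgebraic set $K$ there are $\kappa_K\ge0$ and $\beta_K\in(0,1]$, depending only on $K$, with the following property. Let $\alpha,\beta\in(0,1]$, $f\in\mathcal C^{1,\alpha}$ and $G\in\mathcal C^{1,\beta}$. If $\mathcal F_p$ is exact at a feasible point $\bar x$ for some*

$$
p\in\big(p^*(\alpha,\min\{\beta,\beta_K\},\kappa_K),\ 1\big],
$$

*then the KKT condition holds at $\bar x$.*

*Proof.* By the Tarski–Seidenberg theorem, the graphs of $T_K$ and $N_K$ are semialgebraic. Hence so are the functions

$$
\phi_1(\bar y,t):=\max\{\operatorname{dist}(\bar y+y,K)\mid y\in T_K(\bar y),\ \|y\|\le t\},
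$$

$$
\phi_2(\bar y,B,b,t):=\min\{\|b-B\lambda\|\mid\lambda\in N_K(\bar y),\ \|\lambda\|\le1/t\},
$$

where $\bar y\in K$, $B\in\mathbb R^{s\times s}$ and $b\in\mathbb R^s$. Let $\Gamma_1$ and $\Gamma_2$ be the finite sets given by Lemma 4.1, and put

$$
\beta_K:=\min\big(\{1\}\cup\{\gamma-1\mid\gamma\in\Gamma_1,\ \gamma>1\}\big),\qquad\kappa_K:=\max(\{0\}\cup\Gamma_2).
$$

For $y\in T_K(\bar y)$, the quotient $\operatorname{dist}(\bar y+ty,K)/t$ has lower limit $0$ as $t\to0+$. Being semialgebraic in $t$, it tends to $0$. These quotients are $1$-Lipschitz in $y$, so the convergence is uniform on bounded subsets of $T_K(\bar y)$. Thus $\phi_1(\bar y,t)=o(t)$, and Lemma 4.1 improves this to $O(t^{1+\beta_K})$. By (1), condition $(H_{\min\{\beta,\beta_K\}})$ holds.

Next let $r_v(R)=o(R^{-\kappa_K})$. Then $v$ lies in the range of $A^T$. This subspace has dimension at most $s$, so it admits a linear isometry $J$ into $\mathbb R^s$. We have

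$$
\phi_2(\bar y,JA^T,Jv,t)=r_v(1/t)=o(t^\gamma)\qquad\text{for every }\gamma\in\Gamma_2.
$$

By Lemma 4.1, $r_v(R)=0$ for large $R$, so $v\in M$. Hence $\kappa_K$ is a gap exponent, and Theorem 2.4(i), (iv) apply. $\square$

*Remark* 4.1. Let $Q$ be a product of nonnegative orthants, Lorentz cones and semidefinite cones. The complementarity set

$$
\Theta=\{(y,z)\in Q\times Q\mid\langle y,z\rangle=0\}
$$

is closed and semialgebraic. Let $P_Q$ be the projection onto $Q$ and $\Phi(y,z)=y-P_Q(y-z)$. The map $\Phi$ is Lipschitz and vanishes on $\Theta$, and $(y-\Phi,z-\Phi)\in\Theta$ by Moreau's decomposition. So $\|\Phi\|$ and $\operatorname{dist}(\cdot,\Theta)$ are bounded by constant multiples of each other.

Consequently, for programs with conic complementarity constraints and $\mathcal C^{1,1}$ data, Theorem 4.2 derives Mordukhovich stationarity from exactness of the penalty built from $\Phi$, for every order sufficiently close to one.

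When $Q$ is an orthant, $\Phi$ is the componentwise minimum, as in the penalty function $\mathcal H_p$ of [8, section 3]. The cone $M$ is then a finite union of polyhedral cones and hence closed. In view of Lemma 2.1(iii), Theorem 2.4(i), (ii) replace the sufficient condition of [8, Theorem 3.7] by a necessary and sufficient one.

Semialgebraicity cannot be dropped from Theorem 4.2, even for convex problems. The example uses the exponential cone, for which Hölder error bounds are known to fail [6].

*Example* 4.1. Let $n=2$, $\bar x=0$ and

$$
K=\operatorname{cl}\{y\in\mathbb R^3\mid y_2>0,\ y_2e^{y_1/y_2}\le y_3\},\quad G(x)=(x_1,0,x_2),\quad f(x)=-x_1+\|x\|^2.
$$

The inequality $e^z\ge e^\tau(z-\tau)$ shows that $(1,-\tau,-e^{-\tau})\in K^*$ for every $\tau$. For $0<\|x\|<1$ take $\tau=\log(1/\|x\|)$. Since $S(x)\le\|x\|$,

$$
x_1\le\|x\|^2+(2+\tau)S(x)\le\|x\|^2+(2+\tau)\|x\|^{1-p}S^p(x).
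$$

Thus $\mathcal F_p$ is exact at $0$ for every $p<1$. A KKT multiplier would have the form $(1,b,0)\in K^*$. No such vector exists, because $(z,1,e^z)\in K$ for all $z\in\mathbb R$.

## Appendix. Proof of Lemma 3.1

The letter $c$ denotes positive constants that are independent of $\lambda$ and $R$ and may change from line to line.

We begin with one block $Q$. Let $z\in Q^*$ and $F=Q\cap z^\perp$. For $\lambda\in Q$ with $\|\lambda\|\le1$, put $\varepsilon=|\langle z,\lambda\rangle|$. If $F=Q$ or $Q$ is polyhedral, then

$$
\operatorname{dist}(\lambda,F)\le c\,\varepsilon, \tag{5}
$$

trivially in the first case and by Hoffman's bound [5] in the second. In all other cases $\ell(F)<\ell(Q)$, and we claim that

$$
\operatorname{dist}(\lambda,F)\le c\,\varepsilon^{1/2}. \tag{6}
$$

After projecting $z$ onto the span of $Q$ and applying an isometry, there are two cases.

*Case* 1. $Q=\mathbb S^m_+$ and $z=-\operatorname{diag}(Z,0)$, with $Z$ positive definite of order $q\ge1$. Then $\lambda_{ii}\le c\varepsilon$ for $i\le q$, and so $\lambda_{ij}^2\le\lambda_{ii}\lambda_{jj}\le c\varepsilon$ for $i\le q$ and all $j$. Replacing the first $q$ rows and columns of $\lambda$ by zeros gives a point of $F$, which proves (6).

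*Case* 2. $Q$ is a Lorentz cone and, after scaling, $z=(-1,b)$ with $\|b\|\le1$. For $\lambda=(\lambda_0,\lambda')$ we have $\varepsilon=\lambda_0-\langle b,\lambda'\rangle$. If $\|b\|<1$, then $\|\lambda\|^2\le\|\lambda\|\le c\varepsilon$. If $\|b\|=1$, then $\lambda_0(1,b)\in F$ and

$$
\|\lambda-\lambda_0(1,b)\|^2=\|\lambda'\|^2-2\lambda_0\langle b,\lambda'\rangle+\lambda_0^2\le2\lambda_0\varepsilon\le2\varepsilon.
$$

This proves (6).

Now fix $v\notin M$. We construct products of blocks $N=F_0\supset F_1\supset\cdots$ and write $M_j=A^TF_j$. If $v\notin\operatorname{cl}M_j$, we stop. Otherwise $v\in\operatorname{cl}M_j\setminus M_j$, so $v$ is a relative boundary point of the convex cone $\operatorname{cl}M_j$. There is then $u_j\in M_j^*$, not orthogonal to all of $M_j$, with $\langle u_j,v\rangle=0$. Put

$$
z_j=Au_j\in F_j^*,\qquad F_{j+1}=F_j\cap z_j^\perp.
$$

The cone $F_{j+1}$ is the product of the faces exposed by the components of $z_j$. Since $M_{j+1}\subset M_j\cap u_j^\perp$, we have $\dim M_{j+1}<\dim M_j$.

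A step is made only when $M_j$ is not closed, which requires $\dim M_j\ge2$. So the construction stops at an index $\nu\le n-1$. The number $k'$ of steps with $\ell(F_{j+1})<\ell(F_j)$ is therefore at most $\min\{\ell(N),n-1\}=k$.

For $R\ge1$ define

$$
\varepsilon_j(R):=\min\{\|v/R-A^T\lambda\|\mid\lambda\in F_j,\ \|\lambda\|\le1\}\le\|v\|.
$$

Let $j<\nu$, and let $\lambda$ attain this minimum. Then

$$
|\langle z_j,\lambda\rangle|=|\langle u_j,A^T\lambda-v/R\rangle|\le\|u_j\|\,\varepsilon_j(R).
$$

Each block contributes a nonpositive term to $\langle z_j,\lambda\rangle$, so the same bound holds block by block. The projection of $\lambda$ onto $F_{j+1}$ has norm at most one. Hence (5), (6) and the boundedness of $\varepsilon_j$ give

$$
\varepsilon_{j+1}(R)\le\begin{cases}c\,\varepsilon_j(R)&\text{if }\ell(F_{j+1})=\ell(F_j),\\ c\,\varepsilon_j(R)^{1/2}&\text{otherwise.}\end{cases}
$$

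Since $\varepsilon_0(R)=r_v(R)/R$, we conclude that

$$
\frac{\operatorname{dist}(v,M_\nu)}R\le\varepsilon_\nu(R)\le c\Big(\frac{r_v(R)}R\Big)^{2^{-k'}}.
$$

As $\operatorname{dist}(v,M_\nu)>0$, it follows that $r_v(R)\ge cR^{1-2^{k'}}\ge cR^{1-2^k}$. $\square$

## REFERENCES

[1] J. M. Borwein and H. Wolkowicz, *Regularizing the abstract convex program*, J. Math. Anal. Appl., 83 (1981), pp. 495–530.

[2] J. V. Burke, *An exact penalization viewpoint of constrained optimization*, SIAM J. Control Optim., 29 (1991), pp. 968–998.

[3] L. van den Dries and C. Miller, *Geometric categories and o-minimal structures*, Duke Math. J., 84 (1996), pp. 497–540.

[4] F. J. Gould and J. W. Tolle, *A necessary and sufficient qualification for constrained optimization*, SIAM J. Appl. Math., 20 (1971), pp. 164–172.

[5] A. J. Hoffman, *On approximate solutions of systems of linear inequalities*, J. Res. Nat. Bur. Standards, 49 (1952), pp. 263–265.

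[6] S. B. Lindstrom, B. F. Lourenço, and T. K. Pong, *Error bounds, facial residual functions and applications to the exponential cone*, Math. Program., 200 (2023), pp. 229–278.

[7] B. F. Lourenço, *Amenable cones: Error bounds without constraint qualifications*, Math. Program., 186 (2021), pp. 1–48.

[8] K. W. Meng and X. Q. Yang, *Optimality conditions via exact penalty functions*, SIAM J. Optim., 20 (2010), pp. 3208–3231.

[9] K. W. Meng and X. Q. Yang, *First- and second-order necessary conditions via exact penalty functions*, J. Optim. Theory Appl., 165 (2015), pp. 720–752.

[10] J.-P. Penot, *Second-order conditions for optimization problems with constraints*, SIAM J. Control Optim., 37 (1998), pp. 303–318.

[11] R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis*, Springer-Verlag, Berlin, 1998.

[12] J. F. Sturm, *Error bounds for linear matrix inequalities*, SIAM J. Optim., 10 (2000), pp. 1228–1248.

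[13] X. Q. Yang, Z. Y. Chen, and J. C. Zhou, *Optimality conditions for semi-infinite and generalized semi-infinite programs via lower order exact penalty functions*, J. Optim. Theory Appl., 169 (2016), pp. 984–1012.

[14] X. Q. Yang and Z. Q. Meng, *Lagrange multipliers and calmness conditions of order p*, Math. Oper. Res., 32 (2007), pp. 95–101.
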